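# FACIAL REGULARITY AND A ONE-HALF BARRIER FOR FEASIBLE SQP STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible sequential quadratic programming (SQP) method of Wright and Tenny needs short linearized steps to be close to feasible steps. We ask when, in addition, short feasible steps are close to linearized ones. For constraints $G(z)\in K$, with $G$ twice continuously differentiable and $K$ closed and convex, both properties hold uniformly near a feasible point if and only if the constraints are *facially regular* there. This means that passing to a face of $K$ and dropping redundant equations yields Robinson's constraint qualification, without locally changing the feasible set or its linearizations. Under a local error bound, a gap separates this case from all others. A point that is not facially regular is a limit of feasible points from which no single SQP step achieves an asymptotic error ratio below $1/2$, whatever the objective and approximate Hessian. The constant is sharp. For nonlinear programs with a local error bound, we also determine exactly when the method's second-order correction exists.

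**1. Introduction.** This paper concerns the problem

$$\min f(z)\ \text{ subject to }\ G(z)\in K, \tag{1.1}$$

where $f:\mathsf R^n\to\mathsf R$ and $G:\mathsf R^n\to\mathsf R^\ell$ are twice continuously differentiable and $K$ is closed and convex. The feasible set is written $\mathcal F$. The format covers second-order cone and semidefinite constraints, as well as the nonlinear programming constraints

$$c(z)=0,\qquad d(z)\le 0, \tag{1.2}$$

for which $G=(c,d)$ and $K=\{0\}^m\times\mathsf R^r_-$.

At $z\in\mathcal F$, the linearized constraints define the closed convex set

$$P(z)\stackrel{\rm def}{=}\{w\mid G(z)+G'(z)w\in K\},$$

which contains $0$. By an *SQP step* we mean a solution of

$$\min_w\ \nabla f(z)^Tw+\tfrac12w^THw\ \text{ subject to }\ w\in P(z),\ \ \|Dw\|_p\le\Delta, \tag{1.3}$$

for some symmetric $H$, scaling matrix $D$, and radius $\Delta\in(0,\infty]$.

Algorithm FP-SQP of Wright and Tenny [15] replaces such a step by a perturbation $\tilde w$ with

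$$z+\tilde w\in\mathcal F,\qquad \|\tilde w-w\|\le\phi(\|w\|)\|w\|, \tag{1.4}$$

where $\phi\le1/2$ and $\phi(t)\to0$ as $t\downarrow0$. For (1.2), they prove that short steps can be perturbed in this way under a *local error bound*:

$$\operatorname{dist}(z,\mathcal F)\le\zeta\operatorname{dist}(G(z),K)\quad\text{for all $z$ near a given }\bar z\in\mathcal F. \tag{1.5}$$

Property (1.4) says that $z+P(z)$ does not stray far from $\mathcal F$. Fast convergence needs the opposite inclusion too, because the feasible step that leads to the solution must be nearly available in (1.3). We therefore ask: *for which constraints does the approximation work in both directions?*

The obvious examples are affine constraints and constraints that satisfy Robinson's condition, which for (1.2) is the Mangasarian–Fromovitz constraint qualification (MFCQ). Since many weaker qualifications are known, one might expect many other examples. We show that every example reduces to one satisfying Robinson's condition, in a precise sense that we call facial regularity (Definition 2.1).

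To state the results, we introduce the best error ratio that linearized steps can guarantee near $\bar z$:

$$\kappa(\bar z)\stackrel{\rm def}{=}\limsup_{z\to\bar z,\ z\in\mathcal F\setminus\{\bar z\}}\ \ \min_{w\in P(z)}\frac{\|z+w-\bar z\|}{\|z-\bar z\|}. \tag{1.6}$$

At isolated points we set $\kappa(\bar z)=0$. This number depends only on the constraints. We prove three results.

- Under (1.5), either the constraints are facially regular at $\bar z$ and $\kappa(\bar z)=0$, or $\kappa(\bar z)\ge1/2$. For analytic constraints (1.2), Abadie's qualification at all nearby feasible points can replace (1.5). This is Theorem 3.6.
- With no qualification assumed, facial regularity is equivalent to uniform two-sided approximation. It is also equivalent to local contraction of SQP steps, with a uniform ratio below $1/2$, on nearest-point problems. This is Theorem 3.7.
- For (1.2) under (1.5), the second-order correction of [15, Section 4] exists for all short steps near $\bar z$ if and only if each linear relation among the active gradients at $\bar z$ also holds among the constraint values at nearby feasible points. This is Theorem 4.1.

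That Robinson's condition makes the linearization accurate is classical [12], and Theorem 3.7 is a converse to this fact. Facial reduction is due to Borwein and Wolkowicz [5] in the convex case. For (1.2), reductions to MFCQ have been derived from constant-rank hypotheses; see Lu [11], Andreani, Haeser, Schuverdt, and Silva [3], and Kruger, Minchenko, and Outrata [8]. Andreani, Haeser, Mito, and Ramírez [2] extend this approach to reducible cones.

Andreani, da Rosa, and Secchin [1] treat the existence of a reduction as a qualification in itself, and give a weaker rank condition that guarantees one. Their reductions may remove inequalities, whereas ours must preserve the sets $P(z)$. The works [1, 2] are the closest to ours. They obtain reductions from sufficient conditions on ranks. Our conditions are necessary and sufficient, involve no rank hypothesis, and apply to every closed convex $K$.

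Li [10] proved that Abadie's qualification at all feasible points implies local error bounds for differentiable convex inequalities. For twice continuously differentiable data, this becomes a special case of our results. The ratio $1/2$ is familiar from Newton-type methods at singular solutions [7]. Here it appears as a bound on all choices of $H$ at once, and any better ratio forces regularity.

Section 2 defines facial regularity and derives its direct consequences. Section 3 proves the two converse results and shows that they are sharp. Section 4 treats the second-order correction, and Section 5 closes with some remarks.

**1.1. Known Results and Notation.** Unmarked norms are Euclidean. We write $T_S(z)$ for the Bouligand tangent cone of a closed set $S$, and $\operatorname{ri}$ and $\operatorname{aff}$ for relative interior and affine hull. If $p$ is a nearest point of $S$ to $q$, then

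$$(q-p)^Tw\le0\quad\text{for all }w\in T_S(p). \tag{1.7}$$

For (1.2), Abadie's qualification at $z$ is the inclusion $P(z)\subset T_{\mathcal F}(z)$. We call the linearization *attainable near* $\bar z$ if, for every feasible $z$ near $\bar z$ and every $w\in P(z)$,

$$\operatorname{dist}(z+tw,\mathcal F)=o(t)\quad\text{as }t\downarrow0.$$

This asks for (1.4) along each ray, with no uniformity.

*Robinson's condition* at $\bar z$ is $0\in\operatorname{int}(G(\bar z)+\operatorname{range}G'(\bar z)-K)$. We use his stability theorem [12] in the form given in [4, Theorem 2.87]. Let $\Psi(x,u)$ and its $x$-derivative be continuous, and let the system $\Psi(\cdot,u_0)\in K$ satisfy Robinson's condition at a solution $x_0$. Then there is $\zeta$ such that, for $(x,u)$ near $(x_0,u_0)$,

$$\operatorname{dist}(x,\{x'\mid\Psi(x',u)\in K\})\le\zeta\operatorname{dist}(\Psi(x,u),K).$$

Apply this to $G$ and to $\Psi(w,z)=G(z)+G'(z)w$, and use Taylor's theorem. It follows that Robinson's condition implies (1.5), as well as

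$$\operatorname{dist}(z+w,\mathcal F)\le\gamma\|w\|^2, \tag{1.8a}$$

$$\operatorname{dist}(y-z,P(z))\le\gamma\|y-z\|^2, \tag{1.8b}$$

for some $\gamma$, all feasible $y,z$ near $\bar z$, and all $w\in P(z)$. For long steps, (1.8a) follows from $\operatorname{dist}(z+w,\mathcal F)\le\|w\|$.

**2. Facial Regularity.** We fix $\bar z\in\mathcal F$ throughout.

DEFINITION 2.1. *The constraints are facially regular at $\bar z$ if there are a face $K_0$ of $K$ and a linear map $E:\mathsf R^\ell\to\mathsf R^s$, injective on $\operatorname{aff}K_0$, such that*

*(a) $G(z)+G'(z)w\in K_0$ for all feasible $z$ near $\bar z$ and all $w\in P(z)$;*

*(b) the reduced system $EG(z)\in EK_0$ defines $\mathcal F$ near $\bar z$; and*

*(c) the reduced system satisfies Robinson's condition at $\bar z$.*

We write $\hat{\mathcal F}$ and $\hat P(z)$ for the feasible set and linearization of a reduced system, and $V$ for the subspace parallel to $\operatorname{aff}K_0$.

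For (1.2) the definition has a concrete form. As in [3, 8], let $J$ be the set of indices $i$, active at $\bar z$, for which $\nabla d_i(\bar z)^Tw=0$ for all $w\in P(\bar z)$. Put $g=(c,d_J)$. Choose components $g_B$ whose gradients at $\bar z$ form a basis for the row space of $g'(\bar z)$, and define

$$\mathcal F_B\stackrel{\rm def}{=}\{z\mid g_B(z)=0,\ \ d_i(z)\le0\text{ for }i\notin J\}. \tag{2.1}$$

For each active $i\notin J$, some $w\in P(\bar z)$ has $\nabla d_i(\bar z)^Tw<0$. A small positive multiple $v$ of the sum of these vectors satisfies

$$g'(\bar z)v=0,\qquad d_i(\bar z)+\nabla d_i(\bar z)^Tv<0\ \text{ for all }i\notin J. \tag{2.2}$$

Thus (2.1) always satisfies MFCQ at $\bar z$. Moreover,

$$c'(\bar z)w=0,\ \ d_J'(\bar z)w\le0\quad\Longrightarrow\quad g'(\bar z)w=0, \tag{2.3}$$

since $v+tw\in P(\bar z)$ for small $t>0$. System (2.1) is the reduced system for the face $K_J$ on which the components in $J$ vanish, and the map $E_B$ that deletes the components of $g$ outside $B$.

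PROPOSITION 2.2. *The constraints (1.2) are facially regular at $\bar z$ if and only if $g$ vanishes on $\mathcal F_B$ near $\bar z$. In that case (2.1) serves as the reduced system, and (1.5) holds.*

The proof is in the Appendix. If $g'$ has constant rank near $\bar z$, which is the CRSC condition of [3], the criterion holds by the rank theorem. The example $c(z)=(z_1,z_1z_2)$ at the origin shows that the criterion is weaker than CRSC.

**2.1. The Reduction Preserves the Subproblem.** The sufficiency of facial regularity follows quickly from Robinson's theorem.

LEMMA 2.3. *If the constraints are facially regular at $\bar z$, then $P(z)=\hat P(z)$ for feasible $z$ near $\bar z$, and (1.8) holds.*

*Proof.* Condition (a) gives $P(z)\subset\hat P(z)$. Let $w\in\hat P(z)$. By (b) and (1.8a) for the reduced system, $w\in T_{\mathcal F}(z)$. Since $G$ maps nearby feasible points into $K_0$, we get $G'(z)w\in V$. So $G(z)+G'(z)w$ lies in $\operatorname{aff}K_0$, and its image under $E$ lies in $EK_0$. Injectivity gives $w\in P(z)$. The estimates (1.8) now carry over from the reduced system. $\square$

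At a facially regular point, a feasible SQP method therefore solves the subproblems of the reduced system without having to identify it. For instance, MFCQ enters the proofs of [15, Theorems 3.6 and 3.8] only through [15, Lemma 3.1], which concerns a quantity determined by $\nabla f(z)$ and $P(z)$. Those theorems remain true with facial regularity in place of MFCQ.

**3. Converse Results.** We now recover the reduction from the behavior of the sets $P(z)$. A maximum principle produces the face $K_0$. A connectedness argument then shows that the dependent equations can be dropped.

**3.1. Technical Results.** The *secant condition* holds at $\bar z$ if there is $\sigma<1$ such that

$$\operatorname{dist}(y-z,T_{\mathcal F}(z))\le\sigma\|y-z\|\quad\text{for all feasible $y,z$ near }\bar z. \tag{3.1}$$

It is a property of the set $\mathcal F$ alone. The first lemma is standard.

LEMMA 3.1. *The error bound (1.5) implies attainability near $\bar z$ and the secant condition.*

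*Proof.* Let $y,z$ be feasible and near $\bar z$, and let $t\in(0,1]$. For $w\in P(z)$, the point $G(z+tw)$ is within $O(t^2)$ of $G(z)+tG'(z)w\in K$. This gives attainability.

Similarly, $G(z+t(y-z))$ is within $\beta t\|y-z\|^2$ of $(1-t)G(z)+tG(y)\in K$, for a constant $\beta$. Hence some $p_t\in\mathcal F$ satisfies

$$\|(p_t-z)/t-(y-z)\|\le\zeta\beta\|y-z\|^2.$$

Any cluster point of $(p_t-z)/t$ as $t\downarrow0$ is a tangent vector, and (3.1) follows. $\square$

The next lemma is the source of the constant $1/2$. The idea is that a nonnegative function whose linearization must stay nonnegative decays at logarithmic rate at most $1$ along a step. If $\kappa(\bar z)<1/2$, the squared distance to $\bar z$ can be made to decay faster than that.

LEMMA 3.2. *Suppose that $\kappa(\bar z)<1/2$ and that $P(z)\subset T_{\mathcal F}(z)$ for feasible $z$ near $\bar z$. Let $u$ be twice continuously differentiable, with $u(\bar z)=0$ and $\nabla u(\bar z)=0$. Suppose that*

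$$u(z)+\nabla u(z)^Tw\ge0\quad\text{for all feasible $z$ near $\bar z$ and all }w\in P(z). \tag{3.2}$$

*Then equality holds in (3.2) on a possibly smaller neighborhood.*

*Proof.* Take $\bar z=0$. Choose $\kappa\in(\kappa(\bar z),1/2)$ and an exponent $\alpha$ with

$$\frac1{1-\kappa}<\alpha<2.$$

Let $N$ be a closed ball about $0$ on which the hypotheses hold, and on which the ratio minimized in (1.6) is at most $\kappa$. Taking $w=0$ in (3.2) gives $u\ge0$ on $\mathcal F\cap N$. Since $u(z)=O(\|z\|^2)$, the function

$$\psi(z)=u(z)/\|z\|^\alpha,\qquad\psi(0)=0,$$

is continuous. Suppose that its maximum over $\mathcal F\cap N$ is positive, and let $z\ne0$ be a maximizer.

Choose $w\in P(z)$ with $\|z+w\|\le\kappa\|z\|$. Then $z^Tw\le-(1-\kappa)\|z\|^2$. There are feasible points $z_j=z+t_jw+o(t_j)$ with $t_j\downarrow0$. They lie in $N$ for large $j$, because $z^Tw<0$. By (3.2),

$$\nabla(\log\psi)(z)^Tw=\frac{\nabla u(z)^Tw}{u(z)}-\alpha\frac{z^Tw}{\|z\|^2}\ \ge\ -1+\alpha(1-\kappa)>0.$$

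Thus $\psi(z_j)>\psi(z)$ for large $j$, a contradiction.

So $u=0$ on $\mathcal F\cap N$. At feasible $z$ interior to $N$, it follows that $\nabla u(z)^Tw=0$ for all $w\in T_{\mathcal F}(z)\supset P(z)$. $\square$

This lemma allows the facial reduction of [5] to be carried out for a nonlinear map.

LEMMA 3.3. *Suppose that $\kappa(\bar z)<1/2$ and that $P(z)\subset T_{\mathcal F}(z)$ for feasible $z$ near $\bar z$. Then some face $K_0$ satisfies Definition 2.1(a) together with*

$$G(\bar z)+G'(\bar z)v\in\operatorname{ri}K_0\quad\text{for some }v. \tag{3.3}$$

*Proof.* Among the faces that satisfy Definition 2.1(a) on some neighborhood, which include $K$, let $K_0$ have least dimension. Suppose that (3.3) fails. Separating the affine set $G(\bar z)+\operatorname{range}G'(\bar z)$ from $\operatorname{ri}K_0$ [13, Theorem 11.2], we find $\nu$ with

$$G'(\bar z)^T\nu=0,\qquad\nu^T(b-G(\bar z))>0\ \text{ for all }b\in\operatorname{ri}K_0.$$

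The function $u=\nu^T(G-G(\bar z))$ satisfies the hypotheses of Lemma 3.2. So Definition 2.1(a) also holds for $\{b\in K_0\mid\nu^T(b-G(\bar z))=0\}$. This is a face of $K$ of smaller dimension, a contradiction. $\square$

For the rest of this subsection, let $K_0$ be any face that contains $G(\bar z)$ and satisfies (3.3). Let $E$ be any linear map that sends

$$Y=V+\operatorname{range}G'(\bar z)$$

bijectively onto $\mathsf R^s$. Then $E$ is injective on $\operatorname{aff}K_0$. By (3.3), the set $G(\bar z)+\operatorname{range}G'(\bar z)-K_0$ is a neighborhood of $0$ in $Y$. So the reduced system satisfies Robinson's condition.

Write $\mathcal F_0$ and $P_0(z)$ for the feasible set and linearization of $G(z)\in K_0$. Clearly $\mathcal F_0\subset\hat{\mathcal F}$, and we seek conditions for equality.

Since $EV+\operatorname{range}EG'(\bar z)=\mathsf R^s$, the condition $E(G(z)-G(\bar z))\in EV$ defines a $C^2$ manifold $M$ near $\bar z$. This manifold contains $\hat{\mathcal F}$ locally, and its tangent spaces are

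$$T_z=\{w\mid EG'(z)w\in EV\}.$$

Let $\pi$ be the orthogonal projection onto $T_{\bar z}$. Let $\chi$ be the local inverse of the map $z\mapsto\pi(z-\bar z)$ on $M$. Within the domain of $\chi$, put

$$X=\{x\mid EG(\chi(x))\in EK_0\},\qquad X^\circ=\{x\mid EG(\chi(x))\in\operatorname{ri}EK_0\}.$$

The set $X^\circ$ is open in $T_{\bar z}$.

Call $z\in\mathcal F_0$ *full* if $G'(z)T_z\subset V$. Injectivity of $E$ on $Y$ shows that $\bar z$ is full. Injectivity on $\operatorname{aff}K_0$ shows that

$$P_0(z)=\hat P(z)\quad\text{whenever $z$ is full}. \tag{3.4}$$

The next lemma records a cone property of regular systems; related facts appear in [9].

LEMMA 3.4. *For all small $\epsilon>0$, the following holds. If $x\in X$, $\xi\in T_{\bar z}$, $\|x\|\le\epsilon$, and $\|\xi-v\|\le\epsilon$, then*

$$x+t\xi\in X^\circ\ \text{ for }0<t\le\epsilon,\qquad\text{and}\qquad\chi'(x)\xi\in\hat P(\chi(x)).$$

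*Proof.* Put $\Gamma=EG\circ\chi$ and $b=\Gamma(x)+(\Gamma(x+t\xi)-\Gamma(x))/t$. Then $b\in\operatorname{aff}EK_0$. As $(x,\xi,t)\to(0,v,0)$, the point $b$ tends to $E(G(\bar z)+G'(\bar z)v)$. So $b\in\operatorname{ri}EK_0$ when $\epsilon$ is small. The first claim follows from $\Gamma(x+t\xi)=(1-t)\Gamma(x)+tb$. The second follows by letting $t\downarrow0$ in the definition of $b$. $\square$

In particular, $P_0(\bar z)$ contains the closed ball of radius $\epsilon$ about $v$ in $T_{\bar z}$.

LEMMA 3.5. *Suppose that there are an open neighborhood $U$ of $\bar z$ and $\sigma<1$ such that*

*(a) $\operatorname{dist}(z+tw,\mathcal F_0)=o(t)$ for each $z\in\mathcal F_0\cap U$ and $w\in P_0(z)$; and*

*(b) for each $z\in\mathcal F_0\cap U$ that is not full, some unit vector $\eta\in T_z$ satisfies*

$$\eta^T(y-z)\le\sigma\|y-z\|\quad\text{for all }y\in\mathcal F_0\cap U. \tag{3.5}$$

*Then $\mathcal F_0=\hat{\mathcal F}$ near $\bar z$. If $G$ is real analytic near $\bar z$, the single condition $P_0(\bar z)\subset T_{\mathcal F_0}(\bar z)$ can replace (a) and (b).*

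*Proof.* Shrink the chart so that its image lies in $U$ and (1.8b) holds there for the reduced system. Let

$$S=\{x\in X^\circ\mid\chi(x)\text{ is a full point of }\mathcal F_0\}.$$

Since $\mathcal F_0$ is closed and $T_z$ varies continuously, $S$ is closed in $X^\circ$.

*Step 1: $S$ is open.* Let $z=\chi(x)$ with $x\in S$. By (3.4), $P_0(z)$ is a neighborhood of $0$ in $T_z$. Suppose that $z$ is a limit of points of $\mathcal F_0$ that are not full. Passing to the limit in (3.5), we find that (3.5) holds at $z$ for some unit $\eta\in T_z$. But (a) supplies points $y=z+t\eta+o(t)$ in $\mathcal F_0$, which forces $1\le\sigma$. So all points of $\mathcal F_0$ near $z$ are full.

Now let $q\in M$ be close to $z$, so that $q\in\hat{\mathcal F}$. Let $p$ be a nearest point of $\mathcal F_0$ to $q$. Then $p$ is full, and $\hat P(p)=P_0(p)\subset T_{\mathcal F_0}(p)$. By (1.7) and (1.8b),

$$\|q-p\|=\operatorname{dist}(q-p,\hat P(p))\le\gamma\|q-p\|^2.$$

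Hence $q=p$ when $q$ is close enough to $z$. This proves that $S$ is open.

*Step 2: $S$ meets $B_t=\{x\in T_{\bar z}\mid\|x-tv\|<\epsilon t\}$ for all small $t>0$.* Lemma 3.4 gives $B_t\subset X^\circ$. By (a), there are points $p_t=\bar z+tv+o(t)$ in $\mathcal F_0$, and $\pi(p_t-\bar z)\in B_t$ for small $t$.

Suppose that $p_t$ is not full along a sequence $t\downarrow0$. We may assume that the corresponding vectors in (3.5) converge to a unit $\eta\in T_{\bar z}$. Since $v+\epsilon\eta\in P_0(\bar z)$, there are points $y_t=\bar z+t(v+\epsilon\eta)+o(t)$ in $\mathcal F_0$. Insert $p_t$ and $y_t$ in (3.5), divide by $t$, and take the limit. The result is $\epsilon\le\sigma\epsilon$, a contradiction.

*Step 3: connectedness.* Fix such a $t\le\min(\epsilon,1)$. Let $x\in X$ with $\|x\|<\epsilon t$. The segment $\{x+\tau v\mid0<\tau\le t\}$ lies in $X^\circ$ and ends in $B_t$. Its union with $B_t$ is connected and meets $S$, so it is contained in $S$. Letting $\tau\downarrow0$ gives $\chi(x)\in\mathcal F_0$, as required.

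Finally, suppose that $G$ is analytic. Then $\chi$ is analytic, and so is the component $h(x)$ of $G(\chi(x))-G(\bar z)$ orthogonal to $V$. The tangent cone at $0$ of the zero set of $h$ contains $P_0(\bar z)$, which has interior in $T_{\bar z}$. A nonzero homogeneous term of lowest degree in $h$ would vanish on this cone, which is impossible. So $h=0$ near $0$. Thus $G$ maps $M$ locally into $\operatorname{aff}K_0$, and injectivity of $E$ gives $\hat{\mathcal F}\subset\mathcal F_0$ near $\bar z$. $\square$

**3.2. Result I: A Gap between Zero and One Half.**

THEOREM 3.6. *Suppose that one of the following holds:*

*(i) the error bound (1.5) holds at $\bar z$;*

*(ii) the linearization is attainable near $\bar z$, and the secant condition (3.1) holds;*

*(iii) $G$ is real analytic near $\bar z$, and $P(z)\subset T_{\mathcal F}(z)$ for all feasible $z$ near $\bar z$.*

*Then either $\kappa(\bar z)\ge1/2$, or the constraints are facially regular at $\bar z$. In the second case, $\operatorname{dist}(\bar z-z,P(z))=O(\|z-\bar z\|^2)$ for feasible $z$, so that $\kappa(\bar z)=0$.*

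*Proof.* By Lemma 3.1, (i) implies (ii). Assume that $\kappa(\bar z)<1/2$. Take $K_0$ from Lemma 3.3, and take any $E$ as in Section 3.1. Parts (a) and (c) of Definition 2.1 hold. Near $\bar z$ we have $\mathcal F_0=\mathcal F$, and $P_0=P$ at feasible points. It remains to show that $\mathcal F_0=\hat{\mathcal F}$ near $\bar z$.

In case (iii), this is the last statement of Lemma 3.5. In case (ii), hypothesis (a) of that lemma is attainability. To check hypothesis (b), let $z$ be a point that is not full. Then $\{w\mid G'(z)w\in V\}$ is a proper subspace of $T_z$ and contains $T_{\mathcal F}(z)$. A unit vector $\eta\in T_z$ orthogonal to it satisfies

$$\eta^T(y-z)\le\operatorname{dist}(y-z,T_{\mathcal F}(z))\le\sigma\|y-z\|$$

for feasible $y$ near $\bar z$. So Lemma 3.5 applies. The final assertion of the theorem follows from Lemma 2.3. $\square$

Feasibility perturbations cannot remove the barrier. Suppose that $\kappa(\bar z)\ge1/2$, and let $z^j\to\bar z$ realize the limit in (1.6). Take any $w^j\in P(z^j)$ and any $\tilde w^j$ satisfying (1.4) with a fixed $\phi$. Then

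$$\liminf_{j\to\infty}\frac{\|z^j+\tilde w^j-\bar z\|}{\|z^j-\bar z\|}\ge\frac12. \tag{3.6}$$

Indeed, on any subsequence where this ratio is bounded, $\|w^j\|\le2\|\tilde w^j\|=O(\|z^j-\bar z\|)$. Hence $\tilde w^j-w^j=o(\|z^j-\bar z\|)$. The points $z^j$ do not depend on $f$, $H$, $D$, or $\Delta$.

**3.3. Result II: A Characterization without Constraint Qualifications.**

THEOREM 3.7. *For any $\bar z\in\mathcal F$, the following statements are equivalent.*

*(a) The constraints are facially regular at $\bar z$.*

*(b) Both estimates (1.8) hold near $\bar z$.*

*(c) The linearization is attainable near $\bar z$, and there is $\kappa<1/2$ such that*

$$\operatorname{dist}(y-z,P(z))\le\kappa\|y-z\|\quad\text{for all feasible $y,z$ near }\bar z.$$

*(d) There are $\kappa<1/2$ and a neighborhood $U$ of $\bar z$ with the following property. For each $y\in U$ and $z\in\mathcal F\cap U$, some SQP step $w$ at $z$ for $f=\frac12\|\cdot-y\|^2$ satisfies*

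$$\|z+w-z^*\|\le\kappa\|z-z^*\|\quad\text{for every nearest point $z^*$ of $\mathcal F$ to }y. \tag{3.7}$$

*Proof.* Lemma 2.3 shows that (a) implies (b). If (c) holds, then so does (3.1), and $\kappa(\bar z)<1/2$. Theorem 3.6 then gives (a).

*(b) implies (d).* Take $H=I$ and $\Delta=\infty$, so that $x=z+w$ is the projection of $y$ onto $z+P(z)$. Let $z^*$ be any nearest feasible point to $y$, and put

$$\delta=\|y-z^*\|,\qquad e=\|z-z^*\|,\qquad e_+=\|x-z^*\|.$$

All of these points are near $\bar z$ when $U$ is small.

Let $x'$ be a nearest feasible point to $x$. Then $\|x'-z^*\|\le2e_+$, and (1.8a) gives $\|x-x'\|\le\gamma(e+e_+)^2$. Since $P(z^*)\subset T_{\mathcal F}(z^*)$, (1.7) and (1.8b) give $(y-z^*)^T(x'-z^*)\le4\gamma\delta e_+^2$. Therefore

$$(y-z^*)^T(x-z^*)\le\gamma\delta(6e_+^2+2e^2).$$

By (1.8b), some $a\in z+P(z)$ satisfies $\|a-z^*\|\le\gamma e^2$. The projection property gives $(y-x)^T(a-x)\le0$ and $\|y-x\|\le\delta+\gamma e^2$. Hence

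$$(y-x)^T(z^*-x)\le(\delta+\gamma e^2)\gamma e^2.$$

The left sides of the last two displays add up to $e_+^2$, so

$$(1-6\gamma\delta)\,e_+^2\le(3\gamma\delta+\gamma^2e^2)\,e^2.$$

By shrinking $U$, we obtain (3.7) with any prescribed $\kappa>0$.

*(d) implies (c).* For feasible $y$ we have $z^*=y$, which gives the inequality in (c). To prove attainability, let $y$ be any point near $\bar z$, and choose $z$ to be a nearest feasible point to $y$. Taking $z^*=z$ in (3.7) shows that $w=0$. Then (3.7) shows that $y$ has no other nearest point. Since $w=0$ solves (1.3) and $\Delta>0$, we also have

$$(y-z)^Tw'\le0\quad\text{for all }w'\in P(z). \tag{3.8}$$

We now use a theorem of Federer [6, Theorem 4.8(12)]. Suppose that every point in a neighborhood of $z\in\mathcal F$ has a unique nearest point in the closed set $\mathcal F$, and let $\rho>0$ be small. Then $T_{\mathcal F}(z)$ consists of those $w'$ with $(y-z)^Tw'\le0$ for all $y$ at distance $\rho$ from $z$ whose nearest point is $z$. Moreover, $\operatorname{dist}(z+tw',\mathcal F)=o(t)$ for each such $w'$. By (3.8), this applies to every $w'\in P(z)$ when $z$ is feasible and near $\bar z$. $\square$

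Uniform two-sided approximation with vanishing relative error lies between (b) and (c). The theorem therefore answers the question of Section 1, and shows that such errors are automatically quadratic.

Suppose that $c$ is affine and the components of $d$ are convex. Then $\mathcal F-z\subset P(z)$, and all tangent vectors are attainable. Abadie's qualification near $\bar z$ thus gives (c) with $\kappa=0$. It implies facial regularity and, by Proposition 2.2, the error bound of Li [10].

**3.4. Examples.** In each example, $\bar z=0$.

*The constant is sharp.* On the real line, take $-z\le0$ and $-|z|^\alpha\le0$, with $\alpha\ge2$. The error bound holds, and $P(z)=[-z/\alpha,\infty)$ for $z\ge0$. Hence $\kappa(0)=1-1/\alpha$, and the constraints are not facially regular.

For $\alpha=2$, the step with $H=I$ in Theorem 3.7(d) leads to $\max(y,z/2)$, while $z^*=\max(y,0)$. So (c) and (d) hold with $\kappa=1/2$. For $1<\alpha<2$, the data are only once continuously differentiable, and $\kappa(0)$ takes every value in $(0,1/2)$. The gap therefore disappears for $C^1$ data.

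*Attainability cannot be omitted from Theorem 3.7(c).* The constraint $z^2=0$ satisfies the inequality there with $\kappa=0$, but violates (1.8a).

*The barrier can hold at every step.* The complement of two tangent open unit discs is described by

$$2z_2-\|z\|^2\le0,\qquad-2z_2-\|z\|^2\le0. \tag{3.9}$$

Radial projection onto the violated circle shows that (1.5) holds. Adding the two linearized constraints gives $z^T(z+w)\ge\frac12\|z\|^2$. So $\|z+w\|\ge\frac12\|z\|$ for every feasible $z$ and every $w\in P(z)$. By the argument for (3.6), no infinite run of FP-SQP with nonzero iterates converges Q-superlinearly to the origin.

No reformulation in the same variables helps, as long as its linearization is attainable. The secant condition depends only on $\mathcal F$. If some such description had $\kappa(0)<1/2$, the proof of Theorem 3.6 would place $\mathcal F$ locally in a manifold whose tangent space is spanned by $P(0)\subset T_{\mathcal F}(0)$. But $T_{\mathcal F}(0)$ is a line, while $\mathcal F$ has interior points arbitrarily near $0$.

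*In general the barrier concerns single steps.* For $z\ge0$, $-z_1z_2\le0$, the points $(t,t)$ show that $\kappa(0)\ge1/2$. Yet two linearized steps lead from $(z_1,z_2)$ through $(0,z_2)$ to the origin. Thus (3.6) excludes a superlinear one-step estimate valid from all nearby feasible points, but it does not say that every run is slow.

**4. The Second-Order Correction.** We now restrict attention to (1.2). Inequalities inactive at $\bar z$ do not affect short steps near $\bar z$. We discard them, so that $G(\bar z)=0$.

The superlinear convergence proof in [15] uses a perturbation that reproduces the linearized constraint values; see conditions (4.2) and (4.3) there. We say that *corrected perturbations exist near* $\bar z$ if there are $\gamma,\delta>0$ such that, for all feasible $z$ near $\bar z$ and all $w\in P(z)$ with $\|w\|\le\delta$, some $\tilde w$ satisfies

$$G(z+\tilde w)=G(z)+G'(z)w,\qquad\|\tilde w-w\|\le\gamma\|w\|^2. \tag{4.1}$$

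The construction in [15, Lemma 4.1] assumes that the active gradients are linearly independent. The next theorem shows how far this assumption can be relaxed.

THEOREM 4.1. *Suppose that (1.2) satisfies the error bound (1.5), and let $R=\operatorname{range}G'(\bar z)$. Corrected perturbations exist near $\bar z$ if and only if*

$$G(z)\in R\quad\text{for all feasible $z$ near }\bar z. \tag{4.2}$$

*In that case the constraints are facially regular at $\bar z$, and there are local $C^2$ coordinates in which $\mathcal F$ is a polyhedral cone and $G$ is linear on $\mathcal F$.*

*Proof.* We use Section 3.1 with $K_0=K_J$, $E=E_B$, and $v$ from (2.2). Then

$$\hat{\mathcal F}=\mathcal F_B,\qquad\mathcal F_0=\{z\in\mathcal F\mid g(z)=0\},\qquad T_z=\ker g_B'(z).$$

A point of $\mathcal F_0$ is full when $g'(z)$ vanishes on $T_z$. The definition of $J$ gives $R\cap K\subset K_J$.

*Either condition implies facial regularity.* We check the hypotheses of Lemma 3.5. If corrected perturbations exist, then for $z\in\mathcal F_0$ and $w\in P_0(z)$ the correction of $tw$ ends in $\mathcal F_0$. This gives hypothesis (a). If instead (4.2) holds, then $\mathcal F_0=\mathcal F$ near $\bar z$, and hypothesis (a) follows from Lemma 3.1.

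For hypothesis (b), let $z\in\mathcal F_0$ be near $\bar z$, and put

$$L=\{w\mid c'(z)w=0,\ d_J'(z)w\le0\}\supset T_{\mathcal F}(z).$$

By (2.3) and compactness of the unit sphere, $L\cap T_z^\perp=\{0\}$ when $z$ is close enough to $\bar z$.

Suppose that the orthogonal projection of $L$ is all of $T_z$. Then each $w\in L$ has a partner $w'\in L$ with $w+w'\in T_z^\perp$, so $w'=-w$. Thus $L$ is a subspace, and $g'(z)$ vanishes on it. It follows that $L=T_z$ and that $z$ is full.

If $z$ is not full, the projection of $L$ is therefore a proper convex cone in $T_z$. So some unit $\eta\in T_z$ satisfies $\eta^Tw\le0$ on $L$, and (3.5) follows from the secant condition. Lemma 3.5 now gives $\mathcal F_0=\mathcal F_B$ near $\bar z$. Proposition 2.2 gives facial regularity, with $\mathcal F=\mathcal F_B$ near $\bar z$.

*Necessity of (4.2).* Let $\nu\in R^\perp$ and $h=\nu^TG\circ\chi$, so that $h(0)=0$ and $\nabla h(0)=0$. Take $x$ and $\xi$ as in Lemma 3.4. Then $w=\chi'(x)\xi$ belongs to $P(\chi(x))$. The correction of $tw$ ends at a feasible point $\chi(x_t)$. Since $\pi w=\xi$, (4.1) gives

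$$\|x_t-x-t\xi\|\le\beta t^2,\qquad h(x_t)=h(x)+t\nabla h(x)^T\xi,$$

with $\beta$ independent of $x$ and $\xi$. Expanding $h(x_t)$ to second order and letting $t\downarrow0$, we obtain

$$|\xi^T\nabla^2h(x)\xi|\le2\beta\|\nabla h(x)\|.$$

The supremum of the absolute value of a quadratic form over a fixed ball is a norm. So there is $\beta'$ with

$$\|\nabla^2h(x)\|\le\beta'\|\nabla h(x)\|\quad\text{for }x\in X,\ \|x\|\le\epsilon. \tag{4.3}$$

Fix $t\in(0,\epsilon]$ with $t(\|v\|+\epsilon)\le\epsilon$, and let $x\in X$ with $\|x\|<\epsilon t$. By Lemma 3.4, the polygonal path through $0$, $tv$, $x+tv$, and $x$ stays where (4.3) holds. Gronwall's inequality shows that $\nabla h$ vanishes along this path, so $h(x)=0$. Since $\nu\in R^\perp$ was arbitrary, (4.2) follows.

*Sufficiency of (4.2).* Extend $g_B$ to a set of components $G_I$ whose gradients at $\bar z$ form a basis for the row space of $G'(\bar z)$. Let $Q$ be the inverse of the map $b\mapsto b_I$ on $R$, and put $\tilde G=QG_I$. By (4.2), $\tilde G=G$ on $\mathcal F$ near $\bar z$. Let $\tilde{\mathcal F}$ and $\tilde P$ be the feasible set and linearization of $\tilde G(z)\in K$.

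Let $p$ be feasible and near $\bar z$. By MFCQ for (2.1), the cone $T_{\mathcal F}(p)$ spans $T_p$. So $\tilde G'(p)=G'(p)$ on $T_p$. Lemma 2.3 gives $P(p)\subset T_p$. We also have $\tilde P(p)\subset T_p$, because $R\cap K\subset K_J$ and $g_B$ is among the components of $\tilde G$. Hence $\tilde P(p)=P(p)$.

Next let $q\in\tilde{\mathcal F}$ be near $\bar z$, and let $p$ be a nearest point of $\mathcal F$ to $q$. Since $G_I'$ is uniformly surjective near $\bar z$, some $w=q-p+O(\|q-p\|^2)$ solves $G_I(p)+G_I'(p)w=G_I(q)$. Then $w\in\tilde P(p)=P(p)\subset T_{\mathcal F}(p)$, and (1.7) forces $q=p$. Thus $\tilde{\mathcal F}=\mathcal F$ near $\bar z$. Completing $G_I$ to a local diffeomorphism gives the asserted coordinates.

Finally, let $z$ be feasible and near $\bar z$, and let $w\in P(z)$ be short. Since $G_I$ is a submersion, there is $\tilde w=w+O(\|w\|^2)$, uniformly in $z$, with $G_I(z+\tilde w)=G_I(z)+G_I'(z)w$. Then

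$$\tilde G(z+\tilde w)=G(z)+G'(z)w\in K.$$

So $z+\tilde w$ is feasible, $G$ agrees with $\tilde G$ there, and (4.1) holds. $\square$

Condition (4.2) holds when the active gradients are independent, and also when the constraints are affine. It does not follow from MFCQ. For $d(z)=(-z_1,\ z_2^2-z_1)$, the two gradients agree at the origin but the two values differ at nearby feasible points. Corrected perturbations therefore do not exist near the origin.

**5. Conclusions.** Wright and Tenny use an error bound to construct perturbations, MFCQ to obtain stationarity, and linear independence to construct corrections. Under the error bound, we have identified the exact conditions for two-sided approximation and for the existence of corrections. The first is MFCQ after a reduction that leaves the subproblems unchanged. The second allows only those dependencies among the active gradients that persist, with constant coefficients, among the constraint values on the feasible set.

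Facial regularity removes the obstruction to fast steps that comes from the constraints. We do not claim that it gives superlinear convergence for a general objective, which also requires second-order conditions and a suitable $H$. When it fails under an error bound, (3.6) shows that no choice of Hessian or trust region yields a uniform superlinear estimate. A remedy must then alter the constraints of the subproblem, as stabilized SQP [14] does, or allow larger perturbations than (1.4).

**Appendix A. The Criterion for Nonlinear Programs.** This appendix contains the proof of Proposition 2.2, which was not used in proving Theorems 3.6 and 3.7.

*Proof.* Suppose that the constraints are facially regular. By Lemma 2.3, case (ii) of Theorem 3.6 holds and $\kappa(\bar z)=0$. The face $K_0$ used in the proof of that theorem contains the set $G(\bar z)+G'(\bar z)P(\bar z)$, and its relative interior meets this set. It is therefore the smallest face containing the set. By (2.2), that face is $K_J$. The proof allows the choice $E=E_B$. It shows that $\mathcal F=\mathcal F_B$ near $\bar z$, and that $G$ maps this set into $K_J$. So $g$ vanishes on $\mathcal F_B$ near $\bar z$.

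Conversely, suppose that $g$ vanishes on $\mathcal F_B$ near $\bar z$. Then $\mathcal F_B\subset\mathcal F$ locally. At nearby $p\in\mathcal F_B$, MFCQ shows that $T_{\mathcal F_B}(p)$ spans $\ker g_B'(p)$. Hence

$$g'(p)=\Lambda(p)g_B'(p),\qquad\text{where }\Lambda(p)=g'(p)g_B'(p)^\dagger.$$

Here $\dagger$ denotes the pseudoinverse, so $\Lambda$ is continuous.

For a vector $(a,b)$ partitioned like $g=(c,d_J)$, write $\theta(a,b)=\|a\|+\|b_+\|$, where $b_+$ is the positive part. By (2.3) and surjectivity of $g_B'(\bar z)$, the equation $\theta(\Lambda(\bar z)\xi)=0$ implies $\xi=0$. Compactness gives a constant $\beta$ such that

$$\|\xi\|\le\beta\,\theta(\Lambda(p)\xi)\quad\text{for all $\xi$ and all $p\in\mathcal F_B$ near }\bar z. \tag{A.1}$$

Let $z$ be near $\bar z$, let $p$ be a nearest point of $\mathcal F_B$ to $z$, and put $t=\|z-p\|$. Taylor's theorem gives $g(z)=\Lambda(p)g_B(z)+O(t^2)$. Combining (A.1) with the error bound for the regular system (2.1), we get

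$$t\le\zeta\big(\|g_B(z)\|+\|d(z)_+\|\big)\le\zeta(\beta+1)\big(\|c(z)\|+\|d(z)_+\|\big)+O(t^2).$$

For $z$ near $\bar z$, the last term can be absorbed into the left side. This proves that $\mathcal F=\mathcal F_B$ near $\bar z$ and that (1.5) holds.

Finally, let $p$ be feasible and near $\bar z$, and let $w\in P(p)$. Since $g(p)=0$, we have $\theta(g'(p)w)=0$. By (A.1), $g_B'(p)w=0$, and so $g'(p)w=0$. Thus Definition 2.1(a) holds with $K_0=K_J$. Parts (b) and (c) hold with $E=E_B$. $\square$
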